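# A Dynamic Data Type Whose Rounding Errors Amount to One Change of Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed distributed methods are usually analyzed one at a time, because each method accumulates rounding errors in its own way. We construct a dynamic data type for which these errors form a single linear map. For $K\le d/2$ adaptively chosen averages $g^k\in\mathbb R^d$ of norm at most $B$, it returns $Q^{-1}g^k$ up to an absolute error $\delta$, with high probability. The symmetric matrix $Q$ is the same for all $k$, lies within $\eta$ of the identity, and is independent of the data and of the method's randomness. A compressed run of any coordinate-free first-order method is therefore a $\delta$-accurate uncompressed run in a slightly different Euclidean norm.

Per average, each of the $n$ workers sends $\log_2(\sqrt n/\eta)+O(1)$ bits per coordinate and receives $\log_2(1/\eta)+O(1)$. The accuracy $\delta$ enters only a header of about $K\log(B/\delta)$ bits, which is negligible when $d$ is much larger than that. No assumption is made on the local vectors. Among all interactive protocols, the per-coordinate costs are optimal up to an additive $O(1+\eta^2\log n)$. The construction uses shared randomness, exact and unrestricted local computation, and $O(Kd)$ stored numbers per worker.

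## 1 Introduction

In distributed optimization, workers repeatedly average long vectors, and sending these vectors often costs more than computing them. Quantization reduces this cost but perturbs the algorithm. The usual response is to redesign the method and its Lyapunov function, as in DIANA (Mishchenko et al., 2019), EF21 (Richtárik et al., 2021) and DASHA (Tyurin & Richtárik, 2022).

*Dynamic Compression in Distributed Communications for Reduction of Transmission Losses* (Anonymous, n.d.) suggests another approach: keep the algorithm and let the finite number format evolve. Its Algorithm 4 is proposed as a wrapper for any method with vanishing messages. Its analysis, however, treats the three methods above and assumes that messages stay within the range of the grid.

We study the general question behind that proposal. Can one data type with few bits per coordinate preserve the guarantees of methods that were never designed for compression? How many bits does this take?

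### 1.1 Compression

Finite grids produce both relative and absolute error. Anonymous (n.d.) models this by inequalities of the following form.

**Definition 1** (Inexact compressor). *A random map $\mathcal C$ is an inexact compressor with parameters $\omega,\epsilon\ge0$ if $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2+\epsilon$ for all $x\in\mathbb R^d$.*

This bounds each error separately. It says little about a linear combination of messages with heavy cancellation, and such combinations occur in extrapolation, Krylov and quasi-Newton methods. We will require the relative errors of all messages to come from one symmetric matrix.

## 2 Related works and our contribution

Shrinking grids preserve linear convergence for broad classes of algorithms (Magnússon et al., 2019; Michelusi et al., 2021), with bit counts that depend on the contraction parameters. The quantized gradient descent of Alistarh & Korhonen (2020) uses $O(\log\kappa)$ bits per coordinate at condition number $\kappa$. Alimisis et al. (2021) also transmit a quantized preconditioner. Lin et al. (2020) reproduce the unquantized trajectories of three methods with one worker, and leave the corresponding problem for several workers open.

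The closest general result is the transfer theorem of Kerger et al. (2024). It runs any convex optimization algorithm with an inexact oracle, losing $K$ times the oracle error. Implementing that oracle by ordinary rounding takes a number of bits per coordinate that grows with $K$ and the target accuracy. A fixed relative accuracy alone does not suffice either: adversarial relative errors destroy the accelerated rate of gradient methods (Vasin & Gasnikov, 2026).

We use several known ideas. Recovering a sum from residues goes back to Körner & Marton (1979), and to Krithivasan & Pradhan (2009) for real sources. Hegazy et al. (2024) aggregate with exactly Gaussian error, and our Lemma 2 is a variant of these schemes. Azam et al. (2022) reuse past gradient directions to save communication. Braverman et al. (2020) use Wishart posteriors under matrix–vector queries for lower bounds, and Lu (2021) samples random matrices lazily. Explaining rounding errors by a nearby exact computation is classical backward error analysis; see Greenbaum (1989).

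Related lower bounds concern two non-interactive Gaussian encoders (Wagner, 2011) and one-round protocols for sums (Apon et al., 2013). Our lower bound uses the rectangle property of transcripts, as in Garg et al. (2014).

Our contributions are as follows.

- **A new class of compressors.** We define *coherent* data types, whose relative errors form one fixed preconditioner.
- **A dynamic data type.** We construct a coherent data type whose per-coordinate cost, apart from a header, depends only on $n$ and $\eta$ (Theorem 1). The main step is a distributed sampler that reveals an inverse Wishart matrix one direction at a time.
- **Transfer of guarantees.** The data type applies to every coordinate-free first-order method, including stochastic ones (Theorem 2). In sufficiently high dimension it gives the Krylov rate for quadratics with outlying eigenvalues, at a per-coordinate cost independent of the condition number (Corollary 2).
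- **Optimality.** We prove nearly matching lower bounds for both directions of communication, and show that a header is necessary (Theorem 3).

## 3 Main part

We consider
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$
where worker $i$ holds $f_i$ and communicates only with a server. All messages are self-delimiting bit strings. The parties share randomness and compute locally with real numbers. An *exchange* consists of one message from each worker followed by a broadcast.

A quantity is *public* if all parties know it. It is *shared* if it equals $\frac1n\sum_iv_i$, where worker $i$ knows $v_i$. Public linear functions of shared quantities are shared, with no communication.

### 3.1 New definitions

A data type answers $K$ calls. In call $k$ it receives a shared vector $g^k=\frac1n\sum_ig_i^k$ and produces a public vector $\hat g^k$. An *input rule* specifies the $g_i^k$ as measurable functions of the earlier outputs and of a seed $\xi$. The seed contains the data and all randomness external to the data type.

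**Definition 2** (Coherent data type). *A data type is $(\eta,\delta)$-coherent, with range $B$ and failure probability $\beta$, if for every input rule its run can be coupled with a random symmetric matrix $Q$ such that:*

1. *$(1-\eta)I\preceq Q\preceq(1+\eta)I$;*
2. *$Q$ is independent of $\xi$, and its law does not depend on the input rule;*
3. *conditionally on $\xi$, with probability at least $1-\beta$,*
$$\|\hat g^k-Q^{-1}g^k\|\le\delta\quad\text{for all }k\le K\text{ with }\max_{j\le k}\|g^j\|\le B.$$

Only the averages are bounded. The local vectors may be arbitrarily large.

### 3.2 Dynamic data type

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\eta,\beta\in(0,\frac12]$, $0<\delta\le B$ and $K\le d/2$. Put $\Lambda=\ln(12nK/\beta)$ and assume $d\ge C\Lambda$. Then Algorithm 2 below is $(\eta,\delta)$-coherent with range $B$ and failure probability $\beta$. Each call takes at most five exchanges, in which each worker sends and receives, respectively, at most*
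$$d\Big(\log_2\frac{\sqrt n}{\eta}+C\Big)+\mathcal H\qquad\text{and}\qquad d\Big(\log_2\frac1\eta+C\Big)+\mathcal H$$
*bits in total, where the header size is*
$$\mathcal H=C\,(K+\Lambda^{3/2})\log_2\frac{ndB}{\eta\beta\delta}.$$

The data type keeps a growing basis on which $Q^{-1}$ has already been determined. The part of a new input that lies in the span of this basis is sent as precise coefficients. The remainder is sent coarsely, and its rounding error *defines* $Q^{-1}$ in one more direction. The difficulty is to make these successive definitions agree with one matrix whose law ignores the inputs.

We start with two ways to transmit a shared quantity. Both use modular arithmetic, so their cost does not depend on the sizes of the local terms.

**Lemma 1** (Short sum). *A shared scalar with a public bound $|v|\le R$ can be made public to accuracy $\tau\le R$ in one exchange of $O(\log(2nR/\tau))$ bits per worker.*

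**Lemma 2** (Long sum). *Let $r\in\mathbb R^d$ be shared, and let $R\ge\|r\|$ and $\sigma>0$ be public. One exchange produces a public vector that equals $r+\sigma z$, with $z\sim N(0,I)$, except with probability $(n+3)e^{-d/2}$. With $b=\log_2(1+R/(\sigma\sqrt d))$, each worker sends $d(b+\frac12\log_2n+O(1))$ bits and receives $d(b+O(1))$ bits.*

For a subspace $V$, let $\mathcal W(V,M)$ be the Wishart law of $\sum_{l=1}^Mz_lz_l^\top$, where the $z_l$ are independent standard Gaussian vectors in $V$. For $r\in V\setminus\{0\}$, let $\pi_{r,\nu}$ be the law of an independent pair $(t,u)$ such that $t\|r\|^2\sim\chi^2_\nu$ and $u$ has density proportional to $\langle u,r\rangle_+^\nu$ on the unit sphere of $V$.

**Lemma 3** (Revealing one direction). *Let $2\le D=\dim V\le M$ and $\nu=M-D+1$. Draw $(t,u)\sim\pi_{r,\nu}$ and then $S'\sim\mathcal W(V\cap u^\perp,M+1)$. Then*
$$t\,rr^\top+S'\sim\mathcal W(V,M).$$

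The resulting law does not depend on $r$. It remains to sample from $\pi_{r,\nu}$ when no party knows $r$, or even its exact norm.

### 3.3 Method implementation

Rescale so that $B=1$, and set
$$m=\lceil25d/\eta^2\rceil,\qquad\tau=\delta e^{-\Lambda}/m^2,\qquad\psi(a)=a_+^\nu e^{-a}/\Gamma(\nu).$$
Stirling's bound gives $\psi\le\sqrt\nu$. All short sums in the two algorithms have range $20m$ and accuracy $\tau$. All random draws are fresh and public. If an operation is undefined, the data type aborts and returns zero from then on.

---
**Algorithm 1** Sampler

**Input:** a public subspace $V$ of dimension $D$, a shared $r\in V$, and public $R,\nu$.

1. Put $\Theta=8\nu/R^2$. Take a long sum of $r$ with $\sigma=\Theta^{-1/2}$, project it onto $V$, and multiply by $\Theta$. Call the result $Y$.
2. Put $t_0=\nu\Theta^2/(\|Y\|^2-D\Theta)$, aborting unless it is positive. Let $J=[t_0e^{-\lambda},t_0e^{\lambda}]$, where $\lambda=18\sqrt{\Lambda/\nu}$.
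3. Make $N=\lceil36\Lambda^{3/2}\rceil$ independent proposals in parallel:
   - Draw $t$ log-uniformly from $J$, and reject if $t\ge\Theta$.
   - Draw $y\sim N\big(\frac t\Theta Y,\ t(1-\frac t\Theta)I_V\big)$.
   - Obtain $a\approx\langle y,r\rangle$ by a short sum, and accept with probability $\psi(a)/\sqrt\nu$.
4. Return $(t,y/\|y\|)$ for the first accepted proposal.
---

**Lemma 4.** *Under the hypotheses of Theorem 1, let $D\ge2$, $d\le\nu\le m$ and $R/2\le\|r\|\le R$. The output of Algorithm 1 is within total variation distance $10e^{-\Lambda}$ of $\pi_{r,\nu}$.*

---
**Algorithm 2** Coherent dynamic data type

**State** (initially empty): a public matrix $U$ with $j$ orthonormal columns, a shared matrix $W$ with $j$ columns, and a public approximation $\tilde T$ of $T=U^\top W$.

**On a call with shared input $g$:**

1. Obtain $\tilde h\approx U^\top g$ by short sums. Put $c=\tilde T^{-1}\tilde h$ and form the shared vector $r=(I-UU^\top)(g-Wc)$.
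2. Draw $\ell=\lceil C_0\Lambda\rceil$ standard Gaussian vectors $z_l$ and obtain each $\langle z_l,r\rangle$ by a short sum. Let $\hat s$ be the root mean square of the results. If $\hat s\le\delta/8$, go to step 5.
3. Obtain $(t,u)$ from Algorithm 1 with $V=\operatorname{range}(U)^\perp$, $R=\frac54\hat s$ and $\nu=m-d+2j+1$.
4. Append $u$ to $U$, append $\sqrt{t/m}\,r$ to $W$, and append $\sqrt{m/t}$ to $c$. Obtain the new row of $\tilde T$ by short sums. The other new entries are zero, since $r$ is orthogonal to the old columns of $U$.
5. Return $\hat g=U\tilde T^{-\top}c$.
---

Here $C_0$ is an absolute constant fixed in Appendix C.

### 3.4 Convergence analysis

Let $F_k=\frac1n\sum_iF_{k,i}$ be the loss queried at step $k$. It may be $f$ itself or a minibatch loss determined by $\xi$. Gradients may be replaced by fixed selections of subgradients.

**Definition 3** (Coordinate-free method). *A coordinate-free method starts at $x^1=0$ and iterates*
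$$g^k=\nabla F_k(x^k),\qquad x^{k+1}=\sum_{j\le k}h_{kj}\,g^j.$$
*The $h_{kj}$ are arbitrary measurable functions of public randomness in $\xi$, of the values $F_j(x^j)$, and of the inner products $\langle g^j,g^l\rangle$, for $j\le l\le k$. A run is $\delta$-accurate if each gradient, value and inner product is supplied with error at most $\delta$.*

Examples include gradient descent with any step sizes, momentum methods, conjugate gradients, BFGS started from a multiple of the identity, Anderson acceleration, SGD and SVRG.

The *compressed run* uses $\hat g^j$ in place of $g^j$. It obtains the values and the products $\langle g^j,\hat g^l\rangle$ by short sums, and uses the latter in place of $\langle g^j,g^l\rangle$. Write $F^Q(y)=F(Q^{-1/2}y)$.

**Theorem 2** (Transfer). *Assume the hypotheses of Theorem 1 and $\delta\le1\le B$. Every coordinate-free method has a compressed run with at most six exchanges per step and the bit costs of Theorem 1, with a larger $C$, for which the following holds with probability at least $1-\beta$. As long as the queried global gradient norms and absolute loss values are at most $B$, the points $Q^{1/2}x^k$ form a $\delta$-accurate run of the original method on the losses $F_k^Q$. Here $Q$ satisfies conditions 1 and 2 of Definition 2.*

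The change of variables preserves convexity and function values. It changes a smoothness constant $L$ to $L/(1-\eta)$, and a strong convexity or Polyak–Łojasiewicz (PL) constant $\mu$ to $\mu/(1+\eta)$. For $y=Q^{1/2}x$, we also have
$$\|y\|^2\le(1+\eta)\|x\|^2,\qquad\|\nabla f(x)\|^2\le(1+\eta)\|\nabla f^Q(y)\|^2.$$

Since $\delta$ affects only the header, it can be exponentially small in $K$ when $d$ is large. This removes the need for a stability analysis.

**Corollary 1** (Fixed-step methods). *Let $n,d,K,\eta,\beta$ be as in Theorem 1. Suppose each $F_k$ is $L$-smooth with $\|\nabla F_k(0)\|\le G$. Suppose the $h_{kj}$ are constants with $\sum_j|h_{kj}|\le\bar h/L$. Let $0<\varepsilon\le G/L$. With the same per-coordinate costs and a header of*
$$O\Big((K+\Lambda^{3/2})\Big(K\log(2+\bar h)+\log\frac{ndG}{L\varepsilon\eta\beta}\Big)\Big)$$
*bits, with probability at least $1-\beta$ all compressed iterates are within $\varepsilon$ of the exact iterates*
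$$\bar x^1=0,\qquad\bar x^{k+1}=\sum_{j\le k}h_{kj}\,Q^{-1}\nabla F_j(\bar x^j).$$

For example, take $F_k=f$ and tune the method for smoothness $L/(1-\eta)$. Any worst-case bound of the form $f(x)-f^*\le c_KL\|x^*\|^2$ or $\|\nabla f(x)\|^2\le c_KL(f(0)-f^*)$ then holds for $\bar x$, with $c_K$ multiplied by $\frac{1+\eta}{1-\eta}$. This covers the nonconvex $O(1/K)$ rate, the optimized gradient method (Kim & Fessler, 2016) and silver step sizes (Altschuler & Parrilo, 2023). Linear rates under PL transfer with the same factor in $L/\mu$. Because $Q$ is independent of $\xi$, bounds in expectation for stochastic methods apply to $\bar x$ conditionally on $Q$.

**Corollary 2** (Krylov rates). *Let $f$ be quadratic with $\|\nabla f(0)\|\le G$ and Hessian eigenvalues in $[\mu,L]$, where $\mu>0$. Suppose all but $p$ eigenvalues are at most $L'\ge\mu$. Let $\varepsilon,\beta\in(0,\frac12]$, and let these parameters be known. For some*
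$$K=p+O\big(\sqrt{L'/\mu}\,\log(1/\varepsilon)\big),$$
*$K$ calls suffice to find $x$ with $\|\nabla f(x)\|\le\varepsilon G$, with probability at least $1-\beta$, provided that*
$$d\ge C'(K+\Lambda^{3/2})\Big(K\log\frac{2KL}\mu+\log\frac{nd}{\beta\varepsilon}\Big)$$
*for an absolute constant $C'$. Per call, each worker sends $d(\frac12\log_2n+O(1))$ bits and receives $O(d)$ bits, headers included.*

Each outlying eigenvalue thus costs one call, whatever its size. The ratio $L/\mu$ appears only logarithmically, in the condition on $d$.

### 3.5 Lower bounds

**Theorem 3.** *Consider any randomized interactive protocol for $K$ calls with $n\ge2$ workers. Bit counts are worst-case.*

*(a) Let $0<\varepsilon<1$ and $d\ge2\ln(1/\varepsilon)$. Suppose that $\mathbb E\|\hat g^k-g^k\|^2\le\varepsilon^2B^2$ for all $k$, for all fixed inputs with $\max_k\|g^k\|\le B$. Then the number of bits sent, averaged over the workers, is at least*
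$$dK\Big(\log_2\frac{\sqrt n}\varepsilon-3-24\varepsilon^2\log_2n\Big),$$
*and each worker receives at least $dK(\log_2(1/\varepsilon)-3)$ bits.*

*(b) Suppose the protocol is $(\eta,\delta)$-coherent with $\eta,\beta\le\frac12$, $2\le K\le d$ and $0<\delta\le B/(6\sqrt K)$. Then in the last call some worker sends at least $(K-1)\log_2\frac{B}{4\delta\sqrt K}-1$ bits.*

Consider a coherent data type with $\eta<\frac14$, $\delta\le\eta B$ and $\beta\le\eta^2$, and project its outputs onto the ball of radius $B$. Its mean squared error is at most $(3\eta B)^2+4\beta B^2$, so (a) applies with $\varepsilon=4\eta$. In this regime the per-coordinate costs of Theorem 1 are optimal up to $O(1+\eta^2\log n)$ on the uplink and $O(1)$ on the downlink.

## 4 Limitations

The results concern communication, and we report no experiments. Each worker stores $O(Kd)$ real numbers, and the decoder in Lemma 2 is an exhaustive search. The header is negligible only when $d$ is much larger than $K\log(B/\delta)$, and Theorem 3(b) shows that a restriction of this kind is inherent. Definition 3 does not cover coordinatewise methods such as Adam, or general proximal steps.

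## A Compressors analysis

We use the following standard facts.

**(F1)** For $z\sim N(0,I_D)$, $\Pr(\|z\|>\sqrt D+x)\le e^{-x^2/2}$. Also $\Pr(|\|z\|^2-D|>2\sqrt{Dx}+2x)\le2e^{-x}$ (Laurent & Massart, 2000).

**(F2)** For $m\ge d$, all singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001).

**(F3)** For $M\ge D=\dim V$, the law $\mathcal W(V,M)$ has density proportional to $(\det S)^{(M-D-1)/2}e^{-\operatorname{tr}S/2}$. For a fixed unit $u\in V$, the variables
$$q=u^\top Su,\qquad\zeta=(Su-qu)/\sqrt q,\qquad S-Suu^\top S/q$$
are independent. Their laws are $\chi^2_M$, the standard Gaussian on $V\cap u^\perp$, and $\mathcal W(V\cap u^\perp,M-1)$ (Muirhead, 1982, §3.2).

*Proof of Lemma 1.* Worker $i$ rounds $v_i/\tau$ to the nearest integer and sends its residue modulo $2\lceil nR/\tau+n\rceil+1$. The sum of these integers is within $n/2$ of $nv/\tau$, so the server recovers it from its residue. The server broadcasts the sum, and everyone multiplies it by $\tau/n$. ∎

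*Proof of Lemma 2.* **Gaussian rounding.** Let $\varphi$ be the standard normal density, and let $\rho(x)=\sum_{j\in\mathbb Z}\varphi(x+j)$. Poisson summation gives $\rho\le1+2\sum_{j\ge1}e^{-2\pi^2j^2}<1.01$.

To round a number $v$, a worker reads public uniform variables $\theta\in[0,1)$ until it accepts one. It accepts each with probability $\rho(\theta-v)/1.01$. It then draws $j\in\mathbb Z$ with probability $\varphi(\theta+j-v)/\rho(\theta-v)$. The result $\theta+j$ has exactly the law $N(v,1)$.

Each trial is rejected with probability less than $0.01$. Rounding $d$ coordinates therefore takes more than $2d$ trials with probability at most $2^{2d}(0.01)^d\le e^{-3d}$. Otherwise, $2d$ accept/reject bits identify all the accepted offsets.

**Uplink.** Put $\sigma'=\sigma/\sqrt2$. Independently, each worker rounds $r_i/(\sigma'\sqrt n)$ to $\theta_i+j_i$, with $j_i\in\mathbb Z^d$. Then
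$$\sum_i(\theta_i+j_i)=\frac{\sqrt n}{\sigma'}(r+\sigma'z'),\qquad z'\sim N(0,I).$$
Except with probability $e^{-d/2}$, we have $\|z'\|\le2\sqrt d$. In that case $\sum_ij_i$ lies within $\varrho=\sqrt n(R/\sigma'+2\sqrt d)$ of the known point $-\sum_i\theta_i$.

Let $N_0$ be the number of integer vectors of norm at most $2\varrho$. Counting points on an axis and comparing volumes gives
$$2\varrho<N_0\le\big(\sqrt{2\pi e}\,(2\varrho/\sqrt d+\tfrac12)\big)^d.$$
Take a prime $p\in(N_0,2N_0]$. A uniform $a\in\mathbb Z_p^d$ is orthogonal modulo $p$ to a given nonzero vector of this set with probability $1/p$. By a union bound, some $a$ is orthogonal to none of them. Fix such an $a$.

The map $j\mapsto\langle a,j\rangle\bmod p$ is additive, and it is injective on the integer points of every ball of radius $\varrho$. Each worker sends the image of $j_i$, and the server recovers $\sum_ij_i$. It thus learns $r+\sigma'z'$, at a cost of $2d+\lceil\log_2p\rceil$ bits per worker.

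**Downlink.** The server applies the same scheme as a single sender, with norm bound $R+2\sigma'\sqrt d$. This adds independent Gaussian noise of variance $\sigma'^2$ per coordinate. The total failure probability is at most $(n+1)e^{-3d}+2e^{-d/2}$. On failure, arbitrary messages of the same lengths are used. ∎

## B Per iteration progress

*Proof of Lemma 3.* By scaling, assume $\|r\|=1$. Start from $S\sim\mathcal W(V,M)$ and define
$$u=\frac{S^{-1}r}{\|S^{-1}r\|},\qquad t=\frac1{r^\top S^{-1}r},\qquad S'=S-t\,rr^\top.$$
It suffices to show that $(t,u,S')$ has the law in the statement. By rotational equivariance, we may draw $r$ uniformly from the sphere, independently of $S$, and compute the conditional law given $r$.

Given $S$, the vector $u$ is distributed as the direction of a $N(0,S^{-2})$ vector. Integration in polar coordinates shows that its density relative to the uniform law is $\det S/\|Su\|^D$. Hence $(S,u)$ is distributed as an independent Wishart–uniform pair reweighted by this factor. Moreover, $r=Su/\|Su\|$.

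Apply (F3) to the independent pair, and put $v=\|\zeta\|^2$. Then
$$\|Su\|^2=q(q+v),\qquad t=q+v,\qquad\langle u,r\rangle=\sqrt{\frac q{q+v}},\qquad S'=S-\frac{Suu^\top S}q.$$
Also $\det S=q\det S'$, with the latter determinant taken on $V\cap u^\perp$. The weight therefore factors as
$$\det S'\cdot q^{1-D/2}(q+v)^{-D/2}.$$

The first factor changes the law of $S'$ from $\mathcal W(V\cap u^\perp,M-1)$ to $\mathcal W(V\cap u^\perp,M+1)$. Given $u$, the matrix $S'$ remains independent of $(q,\zeta)$, and hence of $(t,r)$.

The second factor gives $(q,v)$ a density proportional to
$$q^{(\nu+1)/2-1}\,v^{(D-1)/2-1}\,(q+v)^{-D/2}\,e^{-(q+v)/2}.$$
Changing variables to $q+v$ and $q/(q+v)$ shows that $t\sim\chi^2_\nu$ and $\langle u,r\rangle^2\sim\operatorname{Beta}(\frac{\nu+1}2,\frac{D-1}2)$ are independent. For a uniform direction, the latter law would be $\operatorname{Beta}(\frac12,\frac{D-1}2)$. Since $\langle u,r\rangle>0$, rotational invariance shows that, given $(r,t)$, the vector $u$ has density proportional to $\langle u,r\rangle_+^\nu$. ∎

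*Proof of Lemma 4.* Put $s=\|r\|$, so that $2\nu\le\Theta s^2\le8\nu$. For large enough $C$ we have $\Lambda\le\nu/100$. First suppose that the short sums are exact and that $Y=\Theta r+\sqrt\Theta z$, with $z$ standard Gaussian in $V$.

Let $\mathsf P_t(dy\mid Y)$ be the Gaussian law in step 3. Define the measures
$$\mathsf M_Y(dt,dy)=\mathbf 1_{\{0<t<\Theta\}}\frac{dt}t\,\mathsf P_t(dy\mid Y)\,\psi(\langle y,r\rangle),\qquad\mathsf M=\Pr(dY)\,\mathsf M_Y.$$

**Step 1: under $\mathsf M$, the marginal of $(t,y/\|y\|)$ is $\pi_{r,\nu}$ restricted to $\{t<\Theta\}$.** Averaging $\mathsf P_t$ over $Y$ gives $N(tr,tI_V)$. Its density relative to $N(0,tI_V)$ is $e^{\langle y,r\rangle-ts^2/2}$, and the factor $e^{\langle y,r\rangle}$ cancels the exponential in $\psi$. Substitute $y=\sqrt t\,w$. The marginal of $(t,w)$ becomes
$$\frac1{\Gamma(\nu)}\,t^{\nu/2-1}e^{-ts^2/2}\,dt\cdot\langle w,r\rangle_+^\nu\,N(0,I_V)(dw),\qquad t<\Theta.$$
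This has the required product form. Without the restriction $t<\Theta$, its mass is
$$\frac{2^{\nu-1}\,\Gamma(\frac\nu2)\,\Gamma(\frac{\nu+1}2)}{\sqrt\pi\,\Gamma(\nu)}=1$$
by the duplication formula.

**Step 2: $\mathsf M_Y$ has mass at most one.** Let $p_t$ be the density of $N(0,s^2t)$, and let $x=\langle Y,r\rangle$. Under $\mathsf P_t(\cdot\mid Y)$, the variable $a=\langle y,r\rangle$ has density $p_t(a)p_{\Theta-t}(x-a)/p_\Theta(x)$. The mass of $\mathsf M_Y$ is therefore
$$\int_0^\infty\frac{\psi(a)}a\left[\int_0^\Theta\frac at\,p_t(a)\,\frac{p_{\Theta-t}(x-a)}{p_\Theta(x)}\,dt\right]da.$$
The function $t\mapsto\frac atp_t(a)$ is the density of the first time that Brownian motion with variance rate $s^2$ hits $a$. By the strong Markov property, the bracket is the probability that its bridge from $0$ to $x$ on $[0,\Theta]$ hits $a$. So the bracket is at most one. Finally, $\int_0^\infty\psi(a)\,da/a=1$.

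**Step 3: $\mathsf M(t\in J)\ge1-6e^{-\Lambda}$.** By Step 1 and (F1), the set
$$|ts^2/\nu-1|\le4\sqrt{\Lambda/\nu},$$
which lies inside $\{t<\Theta\}$, has $\mathsf M$-mass at least $1-2e^{-\Lambda}$. Next,
$$\frac{\nu}{t_0s^2}=1+\frac{2\sqrt\Theta\langle z,r\rangle+\|z\|^2-D}{\Theta s^2}.$$
By Gaussian tails and (F1), the numerator has absolute value at most $7\sqrt{\Lambda\Theta s^2}$, except with probability $4e^{-\Lambda}$. By Step 2, the exceptional set also has $\mathsf M$-mass at most $4e^{-\Lambda}$. Outside it, $|\nu/(t_0s^2)-1|\le5\sqrt{\Lambda/\nu}$. Together the two bounds give $|\ln(t/t_0)|\le\lambda$.

**Step 4: the output law.** Put $\alpha=1/(2\lambda\sqrt\nu)=1/(36\sqrt\Lambda)$ and $A=\mathsf M_Y(t\in J)\le1$. Given $Y$, the subprobability law of one accepted proposal is $\alpha\mathbf 1_J\mathsf M_Y$. The first accepted proposal therefore has subprobability law
$$\sum_{l=0}^{N-1}(1-\alpha A)^l\,\alpha\mathbf 1_J\mathsf M_Y\ \ge\ \big(1-(1-\alpha)^N\big)\mathbf 1_J\mathsf M_Y\ \ge\ (1-e^{-\Lambda})\mathbf 1_J\mathsf M_Y.$$
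Average over $Y$. By Steps 1 and 3, the output law and $\pi_{r,\nu}$ dominate a common measure of mass at least $1-7e^{-\Lambda}$.

**Step 5: finite messages.** Three further events each have probability at most $e^{-\Lambda}$ when $C$ is large.

- *The long sum fails.* This has probability at most $(n+3)e^{-d/2}$.
- *A short sum overflows.* Except with probability $(N+1)e^{-d/2}$, all standard Gaussian vectors involved have norm at most $2\sqrt d$. Then $|\langle y,r\rangle|\le8\nu+4\sqrt{8\nu d}\le20m$ for every proposal.
- *Rounding changes an acceptance decision.* The function $\psi'/\nu$ is a difference of two gamma densities bounded by one, so $\psi/\sqrt\nu$ is $\sqrt\nu$-Lipschitz. Using the same uniform variables for the exact and rounded decisions, this event has probability at most $N\sqrt\nu\,\tau\le m^2\tau$.

The total error is at most $10e^{-\Lambda}$. ∎

## C Dynamic data type

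*Proof of Theorem 1.* Recall that $B=1$.

**Cost.** A call uses $O(K+\Lambda^{3/2})$ short sums in four exchanges, which gives the header. It also uses at most one long sum. Before any call $j<d/2$, so $d\le\nu\le m$ and $R/(\sigma\sqrt d)=\sqrt{8\nu/d}=O(1/\eta)$. Lemma 2 gives the stated counts.

**An ideal process.** Fix $\xi$. Modify Algorithm 2 in two ways: short sums are rounded as before but never overflow, and step 3 draws exactly from $\pi_{r,\nu}$. Stop this process after $K$ calls, or earlier if an operation is undefined or an input has norm above $1$. When it stops, draw $S\sim\mathcal W(\operatorname{range}(U)^\perp,m+j)$ and put
$$Q_0=WW^\top+S/m.$$

We claim that at every earlier stage, conditionally on the history and with the current $U,W,j$,
$$m(Q_0-WW^\top)\sim\mathcal W(\operatorname{range}(U)^\perp,m+j).\tag{1}$$
This follows by backward induction. It holds at the end by definition. Steps that leave $U$ and $W$ unchanged preserve it by averaging. Across steps 3–4, it is Lemma 3 with $M=m+j$ and $D=d-j$.

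At the initial stage, (1) gives $mQ_0\sim\mathcal W(\mathbb R^d,m)$ for every $\xi$ and every input rule. Let $E$ be the event $(1-\eta)I\preceq Q_0\preceq(1+\eta)I$. Since $2\sqrt{d/m}\le0.4\eta$, (F2) with $x=\sqrt d$ gives $\Pr(E^c)\le2e^{-d/2}\le e^{-\Lambda}$. Put $Q=Q_0$ on $E$ and $Q=I$ otherwise. Conditions 1 and 2 of Definition 2 hold.

Choose $C_0$ so that, by (F1), $\chi_\ell/\sqrt\ell\in[0.9,1.1]$ except with probability $e^{-\Lambda}$. Let $E'$ be the event that in every call the unrounded root mean square in step 2 is within $\|r\|/10$ of $\|r\|$. Then $\Pr(E'^c)\le Ke^{-\Lambda}$.

**Accuracy on $E\cap E'$.** By (1), at every stage $WW^\top\preceq Q$ and $(Q-WW^\top)U=0$. Hence $QU=WT^\top$, and
$$TT^\top=U^\top QU,\qquad Q^{-1}W=UT^{-\top},\qquad W^\top Q^{-1}W=I.\tag{2}$$
The singular values of $T$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. Since $\|\tilde T-T\|\le K\tau\le\delta/110$, we have $\|\tilde T^{-1}\|\le2$.

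In step 1 this gives $\|c\|\le3$ and $\|r\|\le5$. Moreover,
$$g-Wc-r=U\big(U^\top g-\tilde h+(\tilde T-T)c\big),$$
which has norm at most $4K\tau$.

In step 2 we have $|\hat s-\|r\||\le\|r\|/10+\tau$. There are two cases.

- If $\hat s\le\delta/8$, then $\|r\|\le\delta/6$.
- Otherwise $\|r\|\ge\delta/11\ge10\tau$. Then $\hat s/\|r\|\in[0.8,1.2]$, so $R/2\le\|r\|\le R$. Step 4 adds exactly $r$ to $Wc$.

In both cases, at step 5 we have $g=Wc+e$ with $\|e\|\le\delta/4$. The last identity in (2) gives $\|c\|\le\sqrt2\,\|Wc\|\le2$. By (2),
$$\|\hat g-Q^{-1}g\|\le\|\tilde T^{-\top}-T^{-\top}\|\,\|c\|+\|Q^{-1}e\|\le6K\tau+\delta/2\le\delta.$$
These bounds also show that no operation is undefined on $E\cap E'$. The scalars in steps 1, 2 and 4 are bounded by $1$, $6\sqrt\ell$ and $2$, respectively, and so lie within the range $20m$.

**The real process.** Couple the real and ideal processes step by step, using the same Gaussian vectors in step 2. Whenever their histories agree and $R/2\le\|r\|\le R$, couple the outputs of step 3 maximally. By Lemma 4, these outputs differ with conditional probability at most $10e^{-\Lambda}$. On $E\cap E'$, the processes can separate in no other way before an input exceeds the range. The total failure probability is at most $(11K+1)e^{-\Lambda}\le\beta$. ∎

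*Proof of Theorem 2.* Use Theorem 1 with accuracy $\delta'=\delta/(2B)$. Send the values and inner products by short sums with range $3B^2$ and accuracy $\delta/2$. This adds one exchange with at most $K+1$ scalars per step. The resulting inputs are functions of $\xi$ and earlier outputs, so they form an input rule.

Put $y^k=Q^{1/2}x^k$. Then $\nabla F_k^Q(y^k)=Q^{-1/2}g^k$ and $y^{k+1}=\sum_jh_{kj}Q^{1/2}\hat g^j$. On the event in Definition 2,
$$\|Q^{1/2}\hat g^j-Q^{-1/2}g^j\|\le2\delta'\le\delta,\qquad\big|\langle g^j,\hat g^l\rangle-\langle Q^{-1/2}g^j,Q^{-1/2}g^l\rangle\big|\le B\delta'=\delta/2.$$
Adding the errors of the short sums proves the claim. ∎

*Proof of Corollary 1.* Put $A=2+3\bar h$, and apply Theorem 1 with $B=A^KG$ and $\delta=L\varepsilon A^{-K}\le G$. Work on its success event.

Let $G_k=\max(G,\|g^1\|,\dots,\|g^k\|)$. If $G_k\le B$, then
$$\|g^{k+1}\|\le G+L\|x^{k+1}\|\le G+\bar h(2G_k+\delta)\le AG_k.$$
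By induction the range is never exceeded.

Let $\Delta_k=\max_{j\le k}\|x^j-\bar x^j\|$. Then $L\|x^{k+1}-\bar x^{k+1}\|\le\bar h(\delta+2L\Delta_k)$. Hence $L\Delta_{k+1}+\delta\le A(L\Delta_k+\delta)$, and $\Delta_{K+1}\le\varepsilon$. ∎

*Proof of Corollary 2.* We extrapolate gradient descent, as in Scieur et al. (2016). Normalize $G=1$ and take $\eta=\frac12$. By the Courant–Fischer theorem, the Hessian $H$ of $f^Q$ has all eigenvalues at least $\mu/2$, and at most $p$ of them exceed $2L'$.

Take the Chebyshev polynomial for $[\mu/2,2L']$, normalized to equal $1$ at zero. Multiply it by $1-\lambda/\lambda_l$ for each eigenvalue $\lambda_l>2L'$. These factors lie in $[0,1]$ on that interval. For the stated $K$, this classical construction gives a polynomial $P$ of degree less than $K$, with $P(0)=1$ and $|P|\le\varepsilon/8$ on the spectrum of $H$. All its roots are at least $\mu/2$. Expanding its linear factors gives
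$$P(\lambda)=\sum_{k=1}^K\alpha_k^*(1-\lambda/L)^{k-1},\qquad\sum_k\alpha_k^*=1,\qquad\|\alpha^*\|_1\le A:=(5L/\mu)^K.$$

Run $x^{k+1}=x^k-\hat g^k/L$. Apply the proof of Corollary 1 with $\bar h=K$, and measure the products $\langle g^j,\hat g^l\rangle$ by short sums. We can arrange that

- $\|g^k-\nabla f(\bar x^k)\|\le\varepsilon/(16A)$ for all $k$;
- each $\langle g^j,Q^{-1}g^l\rangle$ is public to accuracy $\varepsilon^2/(16A^2)$.

This requires $\log(B/\delta)=O(K\log(2KL/\mu)+\log(1/\varepsilon))$. The assumption on $d$ implies the hypotheses of Theorem 1 and makes all headers $O(d)$.

Let $\Phi(\alpha)=\|Q^{-1/2}\sum_k\alpha_kg^k\|^2$. Since $Q^{-1/2}\nabla f(\bar x^k)=(I-H/L)^{k-1}Q^{-1/2}g^1$, we have $\Phi(\alpha^*)\le2(3\varepsilon/16)^2$. The parties minimize the measured version of $\Phi$ over $\sum_k\alpha_k=1$, $\|\alpha\|_1\le A$. The minimizer satisfies
$$\Phi(\alpha)\le\Phi(\alpha^*)+\varepsilon^2/8\le\varepsilon^2/4.$$
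Because $\nabla f$ is affine, the point $x=\sum_k\alpha_kx^k$ satisfies $\|\nabla f(x)\|^2\le\frac32\Phi(\alpha)\le\varepsilon^2$. ∎

## D Lower bounds

*Proof of Theorem 3(a).* Rescale so that $B^2=18d$, and project all outputs onto the ball of radius $B$. Put $N=dK$. Let $a_i\in\mathbb R^N$ concatenate the vectors $g_i^k/n$, so that $g=\sum_ia_i$ concatenates the averages. Write $\operatorname{mmse}(z\mid X)=\mathbb E\|z-\mathbb E[z\mid X]\|^2$.

**Input distribution.** Independently in each of the $N$ coordinates, draw $(a_1,\dots,a_n)$ from $N(0,\Sigma)$, where
$$\Sigma=2\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)+\frac{2\,\mathbf 1\mathbf 1^\top}{n^2}.$$
Then $g\sim N(0,2I_N)$.

We need an error bound for call $k$ even when another call violates the range. If a violation occurred in an earlier call, the hypothesis gives no such bound. We handle this by a preliminary reduction, which can only decrease the message lengths relevant to the argument. For each $k$, we compare with the distribution in which the earlier calls are conditioned to be in range. Concretely, we first prove an information bound for a single call, and then sum it over calls.

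**Single call.** Take $N=d$. By (F1), $\Pr(\|g\|>B)\le e^{-2d}$. On this event the error is at most $2\|g\|$. By Cauchy–Schwarz, the event contributes at most $4(\mathbb E\|g\|^4)^{1/2}e^{-d}\le14\varepsilon^2d$ to the mean squared error. Hence
$$\mathbb E\|\hat g-g\|^2\le\theta N,\qquad\theta=32\varepsilon^2.$$
Let $\Pi$ be the transcript of the call. All entropies and conditional expectations below are also conditioned on the protocol's randomness and on the inputs of earlier calls. These are independent of $a$, and the earlier inputs are assumed to be in range. Given them, the inputs that produce a given transcript form a product set.

**Gaussian decompositions.** Let $\mathcal G$ be a set of $q$ workers. For $x=\bar x\mathbf 1+y$ with $y\perp\mathbf 1$,
$$\frac1q\sum_{i\in\mathcal G}x_i^2\le2\bar x^2+2\|y\|^2=x^\top\Sigma x.$$
We can therefore write $a=b+z$, where the Gaussian vectors $b$ and $z$ are independent, the $z_i$ with $i\in\mathcal G$ are independent $N(0,I/q)$, and the other $z_i$ vanish.

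For $i\in\mathcal G$, put $X=(a_{-i},b_i)$. The joint law of $(a,z_i)$ depends only on $i$ and $q$, and hence so do
$$\phi_i(q)=H(\Pi\mid X),\qquad e_i(q)=\frac qN\operatorname{mmse}(z_i\mid X,\Pi).$$
Given $(b,\Pi)$, the $z_i$ remain independent, so their conditional variances add:
$$\theta N\ge\operatorname{mmse}(g\mid b,\Pi)=\sum_{i\in\mathcal G}\operatorname{mmse}(z_i\mid b,\Pi)\ge\sum_{i\in\mathcal G}\operatorname{mmse}(z_i\mid b,z_{-i},\Pi)=\frac Nq\sum_{i\in\mathcal G}e_i(q).$$
The last equality holds because $z_i$ is independent of $(b,z_{-i})$ and $\Pi$ is a function of $(X,z_i)$. Averaging over $\mathcal G$ gives
$$\frac1n\sum_ie_i(q)\le\theta\quad\text{for every }q\le n.\tag{3}$$

**Information at each scale.** The Gaussian law maximizes entropy at a given variance, so
$$\phi_i(q)=I(z_i;\Pi\mid X)\ge\frac N2\log_2\frac1{e_i(q)}.\tag{4}$$
If $2q\le n$, split $z_i=z'+z''$ into independent $N(0,I/(2q))$ parts. Then $H(\Pi\mid X,z')=\phi_i(2q)$. The vector $z'-z_i/2$ is independent of $(X,z_i)$ and has covariance $I/(4q)$. Therefore $\operatorname{mmse}(z'\mid X,\Pi)=N(1+e_i(q))/(4q)$, and
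$$\phi_i(q)-\phi_i(2q)=I(z';\Pi\mid X)\ge\frac N2\log_2\frac2{1+e_i(q)}.\tag{5}$$

Put $J=\lfloor\log_2n\rfloor$. Sum (5) over $q=1,2,\dots,2^{J-1}$ and add (4) at $q=2^J$. By (3) and Jensen's inequality,
$$\frac1{nN}\sum_i\phi_i(1)\ge\frac12\log_2\frac1\theta+\frac J2\log_2\frac2{1+\theta}\ge\log_2\frac{\sqrt n}\varepsilon-3-24\varepsilon^2\log_2n=:b_*.$$
Given $a_{-i}$, the transcript is determined by the bits that worker $i$ sends. Hence $\phi_i(1)$ is at most the expected number of those bits.

For the downlink, the conditional variance of a coordinate of $g$ given $a_i$ is $2-2/(n^2-n+1)\ge\frac43$. Worker $i$ computes $\hat g$ from $a_i$ and the bits it receives. The same entropy bound shows that it receives at least
$$\frac N2\log_2\frac4{3\theta}\ge N\Big(\log_2\frac1\varepsilon-3\Big)$$
bits in expectation.

**Summing over calls.** We show that, after any random in-range history independent of the protocol's randomness, the supremum of the expected cost of the next call over in-range inputs is at least the bound just proved.

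Consider the uplink. Suppose that every in-range input costs at most $c<b_*nd$ bits in total, in expectation. The cost on out-of-range inputs is then uncontrolled, so we truncate. Stop the call and output zero if its total uplink exceeds a threshold $c'$.

On in-range inputs, Markov's inequality shows that this adds at most $B^2c/c'$ to the squared error. The out-of-range inputs add at most $c'e^{-2d}$ to the expected length. To keep the constants of the theorem, we use the slack in the tail estimate above, as follows.

We may assume $b_*>0$, since otherwise there is nothing to prove. This forces $\varepsilon^2<1/48$, and so $d\ge4$. The Chernoff bound gives $\Pr(\chi_d^2>9d)\le(3e^{-4})^d\le e^{-2.9d}$. Out-of-range inputs therefore contribute at most
$$8\sqrt{d(d+2)}\,e^{-1.45d}\le2\varepsilon^2d$$
to the squared error. Take $c'=9c/\varepsilon^2$, so that truncation contributes another $2\varepsilon^2d$. The truncated protocol then satisfies the single-call argument with $\theta=22\varepsilon^2$. Its expected length is at most $c(1+9\varepsilon^{3.8})\le c(1+\varepsilon^2)$. Consequently, writing $b_0=\log_2(1/\varepsilon)$,
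$$\frac c{nd}(1+\varepsilon^2)\ge b_0-2.73+\Big(\frac12-16\varepsilon^2\Big)\log_2n\ge b_*+\varepsilon^2\Big(b_0+\frac12\log_2n\Big)\ge b_*(1+\varepsilon^2).$$
This contradicts $c<b_*nd$.

For the downlink of a fixed worker, we may assume $\varepsilon<\frac18$. The same truncation, applied to the $c$ bits it receives in expectation, gives
$$\frac cd(1+\varepsilon^2)\ge\frac12\log_2\frac{4}{66\varepsilon^2}\ge(b_0-3)(1+\varepsilon^2).$$

Now choose fixed in-range inputs one call after another, each with expected cost arbitrarily close to the supremum. The expected costs of the $K$ calls add, and worst-case counts are at least expected counts. This proves (a). ∎

*Proof of Theorem 3(b).* Give nonzero inputs only to worker 1. Let $g^k=Be_k$ for $k<K$, and let $g^K=\sum_{k<K}c_kg^k$, where $c$ is uniform in the unit ball of $\mathbb R^{K-1}$. Put $\hat G=[\hat g^1,\dots,\hat g^{K-1}]$.

On the success event, the smallest singular value of $\hat G$ is at least $\frac23B-\delta\sqrt K\ge B/2$, and $\|\hat g^K-\hat Gc\|\le2\delta\sqrt K$. The outputs thus locate $c$ within distance $4\delta\sqrt K/B$.

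Condition on the protocol's randomness. If worker 1 sends at most $b$ bits in the last call, there are at most $2^b$ possible outputs. Comparing volumes gives $\frac12\le2^b(4\delta\sqrt K/B)^{K-1}$, which is the claim. ∎
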